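\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\gap}{\operatorname{gap}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Least trimmed squares: the limits of convexifying\\ $k$ observations at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conic relaxations of G\'omez and Neto for least trimmed squares split the objective into pieces with one observation each, and convexify every piece. We determine how much can be gained from pieces with $k$ observations, allowing any fractional assignment of observations and regularization to the pieces. We consider the Gaussian linear model with a fixed number of features and a fixed trimming fraction, either without regularization or with a ridge term that is proportional to the sample size $m$ and centered at the true coefficients. As $m\to\infty$ and then $k\to\infty$, the relative gap of the best such relaxation is $e^{-(2\sigma+o(1))k}$. Here $\sigma$ is the positive root of $\sigma=R\tanh\sigma$, for an explicit constant $R>1$ that does not depend on the number of features. The lower bound extends to branch-and-bound: for fixed $k$, every tree that uses these relaxations, and branches and cuts only on the outlier indicators, has $e^{\Omega(m)}$ leaves with high probability, even if the pieces are chosen anew at each node.
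\end{abstract}

\section{Introduction}

Given observations $(\bm a_i,y_i)\in\R^{n+1}$, $i=1,\dots,m$, an integer $h\le m$ and a weight $\lambda\ge0$, the \emph{least trimmed squares} estimator \cite{R84} with ridge regularization solves
\begin{equation}\label{eq:lts}\tag{\texttt{LTS}}
\begin{aligned}
\zeta^*=\min_{\bm x,\bm z}\;&\sum_{i=1}^m(y_i-\bm a_i^\top\bm x)^2(1-z_i)+\lambda\|\bm x\|_2^2\\
\text{s.t.}\;&\bm x\in\R^n,\quad \bm z\in Z=\{\bm z\in\{0,1\}^m:\bm1^\top\bm z\le m-h\},
\end{aligned}
\end{equation}
where $z_i=1$ means that observation $i$ is discarded. Exact methods based on mixed-integer optimization (MIO) need lower bounds on $\zeta^*$, and big-M relaxations give only the bound $0$.

\subsection{Relaxations by decomposition}

G\'omez and Neto \cite{GN} showed that a single cubic term of \eqref{eq:lts} has a trivial convex envelope, and computed the envelope of such a term plus a positive definite quadratic. Sharing the ridge term among the observations then yields their formulations \texttt{conic} (equal shares) and \texttt{conic+} (optimized shares).

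A natural way to improve these formulations is to convexify $k$ observations jointly. There is much freedom in doing so: groups may overlap, each observation may be divided among many groups, and each group may receive any share of the ridge term. We ask how fast the gap closes when all of these choices are made optimally.

\subsection{Contributions, outline and notation}

We answer this question for the Gaussian linear model with $n$ fixed, $m-h=\lfloor\tau m\rfloor$ and $\lambda=Lm$. The true coefficients are arbitrary if $L=0$, and are zero (the center of the ridge term) if $L>0$. Let $\phi$ be the standard normal density, let $\theta>0$ satisfy $2\int_\theta^\infty\phi=\tau$, and define $R>1$ and $\sigma>0$ by
\begin{equation}\label{eq:sigma}
R=\frac{1-\tau+L}{2\theta\phi(\theta)},\qquad \sigma=R\tanh\sigma .
\end{equation}
We prove that, as $m\to\infty$ and then $k\to\infty$, the best relative gap attainable with groups of size $k$ is
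$$e^{-(2\sigma+o(1))k}.$$
For $L=0$ and $\tau=0.1,\,0.25,\,0.5$, the exponent $2\sigma$ is about $5.2,\,2.8,\,1.4$.

The result has two sides. First, no fixed $k$ closes the gap, whatever the value of $L$. Moreover, branch-and-bound on $\bm z$ with these relaxations needs exponentially many nodes, even for $n=1$. Second, the gap can be made exponentially small in $k$ even if $\lambda=0$, where one-observation relaxations are trivial. This second side is an asymptotic existence result. Its leading constant depends on $n$, and we do not give an efficient method to find the groups.

In \S\ref{sec:review} we review related work and define the relaxations. In \S\ref{sec:convex} we determine the rate. In \S\ref{sec:appl} we derive the bound for branch-and-bound, and show that a relaxation of a different kind escapes the lower bound if $L\ge4n$. We conclude in \S\ref{sec:concl}.

\textbf{Notation.} Let $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. Vectors and matrices are bold, and $\bm e_1$ is the first standard basis vector. We write $\E[X;A]$ for the expectation of $X$ times the indicator of $A$. ``With high probability'' (w.h.p.) means with probability tending to one as $m\to\infty$, and $O_P$, $o_P$ denote orders in probability.

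\section{Review of decomposition methods}\label{sec:review}

Choosing the best decomposition of a quadratic objective is a standard device in MIO, both for one indicator at a time \cite{DCL,ZSL} and for pairs \cite{FGH,HGA}. The relaxations below are also instances of Lagrangean decomposition \cite{GK}, and resemble the scenario-group bounds of stochastic programming \cite{SKS}.

For the penalized form of \eqref{eq:lts}, Meng, G\'omez and Mazumder \cite{MGM} add optimality conditions linking $\bm x$ and $\bm z$ to the formulation of \cite{GN}. They obtain trees with $O(m^{n+1})$ nodes, and Xu et al.\ \cite{XFGK} extend this guarantee to other losses. The root bound in \cite{MGM} is unchanged, and its authors mention sets with several observations as a source of stronger formulations. We are not aware of earlier bounds on the strength of such formulations.

A \emph{piece of order $k$} is a function on $\R^n\times\{0,1\}^m$ of the form
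$$f(\bm x,\bm z)=q(\bm x)+\sum_{i=1}^m\omega_i(y_i-\bm a_i^\top\bm x)^2(1-z_i),$$
where $q$ is a convex quadratic polynomial and $\bm\omega\ge\bm0$ has at most $k$ nonzero entries. Let $\bar f$ be its closed convex envelope, that is, the supremum of its affine minorants. It has a conic quadratic representation as a disjunction with $2^k$ terms \cite{CS}.

A \emph{decomposition of order $k$} is a finite family of such pieces with $\sum_j\bm\omega^j=\bm1$ and $\sum_jq_j(\bm x)=\lambda\|\bm x\|_2^2$. The best resulting bound and its relative gap are
\begin{equation}\label{eq:zetak}
\zeta_k=\sup_{\{f_j\}}\ \inf_{\bm x\in\R^n,\ \bm z\in\conv(Z)}\ \sum_j\bar f_j(\bm x,\bm z),\qquad \gap_k=1-\zeta_k/\zeta^*.
\end{equation}
Clearly $0\le\zeta_1\le\zeta_2\le\dots\le\zeta^*$. The continuous relaxations of \texttt{conic} and \texttt{conic+} have value at most $\zeta_1$.

G\'omez and Neto also propose treating observations known to be inliers, for instance after branching, as additional regularization. To cover this idea, suppose that the variables $z_i$, $i\in F$, are fixed to binary values. A decomposition \emph{relative to these fixings} has $\sum_j\omega_i^j=1$ for $i\notin F$, $\omega_i^j=0$ for $i\in F$, and
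$$\sum_jq_j(\bm x)=\lambda\|\bm x\|_2^2+\sum_{i\in F}(y_i-\bm a_i^\top\bm x)^2(1-z_i).$$
Thus fixed observations do not count towards $k$.

\section{Convexification results}\label{sec:convex}

From now on $n\ge1$, $\tau\in(0,1)$ and $L\ge0$ are fixed, $m-h=\lfloor\tau m\rfloor$ and $\lambda=Lm$. The rows $\bm a_i\sim\mathcal N(\bm0,\bm I)$ and the errors $y_i-\bm a_i^\top\bm x^*\sim\mathcal N(0,1)$ are all independent, and $\bm x^*=\bm0$ if $L>0$.

\begin{theorem}\label{thm:rate}
In this model, with $\sigma$ given by \eqref{eq:sigma}, the following hold.
\begin{enumerate}
\item[(i)] There is $c=c(\tau,L)>0$ such that, for every sequence $k=k(m)$ with $1\le k\le(\ln m)/(5\sigma)$, w.h.p.\ $\gap_k\ge c\,e^{-2\sigma k}$.
\item[(ii)] For every $s\in(0,2\sigma)$ there is $C=C(s,n,\tau,L)$ such that, for every fixed $k$, w.h.p.\ $\gap_k\le C e^{-sk}$.
\end{enumerate}
\end{theorem}

If $L=0$, translating $\bm x$ changes neither $\zeta^*$ nor the class of decompositions. We therefore assume $\bm x^*=\bm0$ in all proofs. Let $y\sim\mathcal N(0,1)$ and define
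$$b=2\theta\phi(\theta),\qquad v=\E[y^2;|y|\le\theta]=1-\tau-b,\qquad \ell(r)=\min\{r^2,\theta^2\}.$$
Then $R=1+(v+L)/b>1$, so $\sigma$ exists and is unique. For binary $z$ we have
\begin{equation}\label{eq:cap}
r^2(1-z)+\theta^2z\ge\ell(r),
\end{equation}
and $\E\,\ell(y)=v+\tau\theta^2$. Finally, let
$$\psi(t)=\E\,\ell(y-t)-\E\,\ell(y)=\int_0^\theta2u\left[\Prob(|y|\le u)-\Prob(|y-t|\le u)\right]du .$$
This function is even and strictly increasing in $|t|$. The bracket equals $u\phi(u)t^2+O(t^4)$, so $\psi(t)=vt^2+O(t^4)$.

\begin{proposition}\label{prop:value}
We have $\zeta^*\ge vm-O_P(\sqrt m)$ and $\zeta^*=vm+o_P(m)$.
\end{proposition}
\begin{proof}
By \eqref{eq:cap}, $\zeta^*\ge\inf_{\bm x}\sum_i\ell(y_i-\bm a_i^\top\bm x)-\tau\theta^2m$. Each summand has mean at least $\E\,\ell(y)$, since $\psi\ge0$. The sets $\{(\bm a,y):|y-\bm a^\top\bm x|>u\}$ form a class of finite VC dimension, so their empirical frequencies are uniformly within $O_P(m^{-1/2})$ of their probabilities \cite[Theorem 8.3.23]{V}. Integrating against $2u\,du$ on $[0,\theta]$ gives the first claim. For the second, take $\bm x=\bm0$, discard the $m-h$ largest $|y_i|$, and apply the law of large numbers.
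\end{proof}

The intuition for Theorem~\ref{thm:rate} is as follows. An observation whose residual is at distance $\delta$ from $\pm\theta$ creates a concave kink in the loss at distance about $\delta$ from the optimum. The kinks at each scale of $\delta$ use up the same amount of curvature. Different scales can reuse the same curvature, but only if they are in the same piece. A piece meets at most $k$ scales, so scales exponentially small in $k$ remain uncovered.

\subsection{A lower bound for every decomposition}

We bound each envelope from above by the mean of the piece under a suitable distribution. As in lower bounds for lift-and-project hierarchies (e.g., \cite{CMM}), the distribution depends on the piece but the relevant moments do not.

\begin{proposition}\label{prop:coupling}
Let $\Lambda\ge1$, $\varepsilon=e^{-\Lambda}$ and $V=\varepsilon^2\left(k\tanh(\Lambda/k)+3\right)$. Given at most $k$ pairs $(d_i,o_i)\in[\varepsilon,1]\times\{-1,1\}$, there exist a random variable $t$ with $|t|\le2$, $\E t=0$, $\E t^2=V$, and events $E_i$ with
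$$\Prob(E_i)=\frac{\varepsilon^2}{4d_i^2},\qquad \E[o_it;E_i]=\frac{\varepsilon^2}{2d_i},\qquad \E[t^2;E_i]\le\varepsilon^2\left(1+\tfrac12\ln\tfrac1{d_i}\right).$$
\end{proposition}
\begin{proof}
Order the pairs with $o_i=1$ so that $d_1\le\dots\le d_p$. Let $u_j=1/d_j$ and $u_{p+1}=0$. Take disjoint events $D_j$ of probability $\varepsilon^2(u_j^2-u_{j+1}^2)/4$, set $t=2/(u_j+u_{j+1})\le2$ on $D_j$, and let $E_i=D_i\cup\dots\cup D_p$. The first two identities follow by telescoping. Moreover
$$\E[t^2;D_j]=\varepsilon^2\,\frac{u_j-u_{j+1}}{u_j+u_{j+1}}=
\begin{cases}\varepsilon^2\tanh\left(\frac12\ln(d_{j+1}/d_j)\right)&j<p,\\ \varepsilon^2&j=p,\end{cases}$$
and $\tanh u\le u$ gives the third claim. These events have total probability at most $1/4$. Treat the pairs with $o_i=-1$ symmetrically, on further disjoint events.

Over both signs there are at most $k$ hyperbolic tangents, and their arguments sum to at most $\Lambda$. By concavity, the events defined so far contribute at most $V-\varepsilon^2$ to $\E t^2$. They contribute at most $\varepsilon/2$, in absolute value, to $\E t$.

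The remaining event has probability at least $1/2$. On it we therefore need a conditional mean $\mu$ with $|\mu|\le\varepsilon$ and a conditional second moment $S\in[\varepsilon^2,2V]$. Take $t=\mu\pm\sqrt{S-\mu^2}$ with equal probabilities. Since $V\le\varepsilon^2(\Lambda+3)\le1$, again $|t|\le2$.
\end{proof}

\begin{proposition}\label{prop:point}
There are $c_0,K>0$, depending only on $\tau$ and $L$, with the following property. If $1\le k\le(\ln m)/(5\sigma)$, then w.h.p.\ there is $\bm z^0\in[0,1]^m$ with $\bm1^\top\bm z^0\le m-h-\sqrt m$ such that
$$\sum_j\bar f_j(\bm0,\bm z)\le\zeta^*-c_0e^{-2\sigma k}m+K\sqrt m\,\|\bm z-\bm z^0\|_2$$
for all $\bm z\in[0,1]^m$ and all decompositions of order $k$ relative to any (possibly empty) set of fixings that $\bm z$ satisfies.
\end{proposition}
\begin{proof}
Let $\Lambda=\sigma k+B$, where the constant $B\ge1$ is chosen below, and let $\varepsilon,V$ be as in Proposition~\ref{prop:coupling}. We construct a random solution for each piece, compute its expected cost, and then sum over the pieces.

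\paragraph{$\bullet$ Active observations}
Let $\alpha_i=\bm a_i^\top\bm e_1$, $\delta_i=\big||y_i|-\theta\big|$ and $d_i=\delta_i/|\alpha_i|$. Call $i$ \emph{inner} if $|y_i|\le\theta$, and \emph{outer} otherwise. An outer observation is \emph{active} if $\delta_i<\theta$ and $d_i\in[\varepsilon,1]$. An inner observation satisfying these two conditions is declared active with probability $\phi(\theta+\delta_i)/\phi(\theta-\delta_i)$, independently. Thus, given $\alpha_i$, the law of $\delta_i$ restricted to either of the events ``active and inner'' and ``active and outer'' has density
\begin{equation}\label{eq:density}
2\phi(\theta+\delta)\quad\text{on}\quad\varepsilon|\alpha_i|\le\delta\le\min\{|\alpha_i|,\theta\}.
\end{equation}
For active $i$, let $o_i$ be the sign with $|y_i-\alpha_io_id_i|=\theta$. Then
\begin{equation}\label{eq:res}
(y_i-\alpha_it)^2=\left(\theta\pm|\alpha_i|(o_it-d_i)\right)^2\quad\text{for all }t,
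\end{equation}
with the plus sign for inner and the minus sign for outer observations.

\paragraph{$\bullet$ A random solution}
Given $G\subseteq[m]$ with $|G|\le k$, apply Proposition~\ref{prop:coupling} to its active elements and set $\bm x=t\bm e_1$. For $i\in G$, let $\xi_i$ be $0$ if $i$ is inner and $1$ if $i$ is outer, except that this value is flipped on $E_i$ if $i$ is active. The mean $\bar z_i=\E\xi_i$ does not depend on $G$.

We have $\E[o_it-d_i;E_i]=\varepsilon^2/(4d_i)$ and $\E[(o_it-d_i)^2;E_i]\le\E[t^2;E_i]$. Hence \eqref{eq:res} gives
\begin{equation}\label{eq:cost}
\E\left[(y_i-\alpha_it)^2(1-\xi_i)+\theta^2\xi_i\right]\le\gamma_i,
\end{equation}
where
$$\gamma_i=\ell(y_i)+\alpha_i^2V\,\mathbf 1_{\{i\text{ inner}\}}-\varepsilon^2\left(\frac{\theta|\alpha_i|}{2d_i}-\alpha_i^2\left(1+\tfrac12\ln\tfrac1{d_i}\right)\right)\mathbf 1_{\{i\text{ active}\}}.$$
This quantity does not depend on $G$ either.

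\paragraph{$\bullet$ Averaging over the data}
In this step expectations are over the data and the choice of active observations. From \eqref{eq:density} and $\phi(\theta)-\delta\le\phi(\theta+\delta)\le1/2$ we obtain
\begin{align*}
\E\left[|\alpha_i|/d_i;\ i\text{ active}\right]&\ge4\phi(\theta)\left(\Lambda-\E\left[\alpha_i^2\left(\ln(|\alpha_i|/\theta)\right)_+\right]\right)-4\theta,\\
\E\left[\alpha_i^2\left(1+\tfrac12\ln\tfrac1{d_i}\right);\ i\text{ active}\right]&\le3\,\E|\alpha_i|^3 .
\end{align*}
Since $1-\tau+L=bR$, there is a constant $C_1=C_1(\tau,L)$ such that
$$\E\gamma_i+LV\le v+\tau\theta^2-b\varepsilon^2\left(\Lambda-Rk\tanh(\Lambda/k)-C_1\right).$$
The function $u-R\tanh u$ is convex on $\R_+$. It vanishes at $\sigma$, where its slope is $1-2\sigma/\sinh2\sigma>0$. Therefore $\Lambda-Rk\tanh(\Lambda/k)\ge B(1-2\sigma/\sinh2\sigma)$, and we fix $B$ so that this is at least $C_1+1$.

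By \eqref{eq:density}, inner and outer flips cancel on average, so $\E\bar z_i=\tau$. The pairs $(\gamma_i,\bar z_i)$ are i.i.d., and $|\gamma_i|\le\theta^2+\theta|\alpha_i|+2\alpha_i^2$ for every $k$. Chebyshev's inequality yields
\begin{equation}\label{eq:sum}
\begin{aligned}
\lambda V+\sum_i(\gamma_i-\theta^2\bar z_i)&\le(v-b\varepsilon^2)m+O_P(\sqrt m),\\
\bm1^\top\bar{\bm z}&=\tau m+O_P(\sqrt m).
\end{aligned}
\end{equation}

\paragraph{$\bullet$ Summing over the pieces}
Fix the data, $\bm z$ and a decomposition. For piece $j$, use the random solution with $G$ equal to the support of $\bm\omega^j$. Modify each $\xi_i$, $i\in G$, on an event of probability $|z_i-\bar z_i|$ so that its mean becomes $z_i$. For $i\notin G$, let $\xi_i$ be Bernoulli with mean $z_i$. By \eqref{eq:cost} and $|t|\le2$, for $i\in G$,
\begin{equation}\label{eq:cost2}
\E\left[(y_i-\alpha_it)^2(1-\xi_i)\right]\le\gamma_i-\theta^2\bar z_i+(|y_i|+2|\alpha_i|)^2|z_i-\bar z_i|.
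\end{equation}

Since $(t\bm e_1,\bm\xi)$ has mean $(\bm0,\bm z)$, we have $\bar f_j(\bm0,\bm z)\le\E f_j(t\bm e_1,\bm\xi)$. The first two moments of $t$ are the same for all pieces, so
$$\sum_j\E q_j(t\bm e_1)=\lambda V+\sum_{i\in F}(y_i^2+\alpha_i^2V)(1-z_i).$$
For $i\in F$ the value $z_i$ is binary, so the last summand is the left side of \eqref{eq:cost2} for $G=\{i\}$. Hence $\sum_j\bar f_j(\bm0,\bm z)$ is at most $\lambda V$ plus the sum over $i\in[m]$ of the right sides of \eqref{eq:cost2}.

W.h.p.\ $\sum_i(|y_i|+2|\alpha_i|)^4\le K^2m$ for an absolute constant $K$. By \eqref{eq:sum}, Proposition~\ref{prop:value} and the Cauchy--Schwarz inequality,
$$\sum_j\bar f_j(\bm0,\bm z)\le\zeta^*-b\varepsilon^2m+K\sqrt m\,\|\bm z-\bar{\bm z}\|_2+O_P(\sqrt m),$$
where the last term depends on neither $\bm z$ nor the decomposition.

Obtain $\bm z^0$ by scaling $\bar{\bm z}$ down by a factor $1-O_P(m^{-1/2})$, so that $\bm1^\top\bm z^0\le m-h-\sqrt m$. Then $\|\bm z^0-\bar{\bm z}\|_2=O_P(1)$. As $\varepsilon^2m\ge e^{-2B}m^{3/5}$, the claim holds with $c_0=be^{-2B}/2$.
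\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
Apply Proposition~\ref{prop:point} with $\bm z=\bm z^0\in\conv(Z)$. Since $\zeta^*\le2vm$ w.h.p., the claim holds with $c=c_0/(4v)$.
\end{proof}

\subsection{A decomposition that attains the rate}

We first construct a random weighted group for the population, and then move it to the sample. Residuals are used in pairs $\pm r$, which leads to the functions
$$g_r(t)=\tfrac12\left(\ell(r-t)+\ell(r+t)\right)-\ell(r),\qquad r\ge0 .$$
Write $\delta=|r-\theta|$. We have $|g_r|\le\theta^2$, and $g_r(t)=t^2\mathbf 1_{\{r<\theta\}}$ for $|t|\le\delta$. Moreover, if $\delta\le\theta$, then
\begin{equation}\label{eq:kink}
0\le g_r(t)+\theta(|t|-\delta)_+\le t^2\qquad\text{for all }t.
\end{equation}
Indeed, let $u=|t|-\delta>0$. If $r\le\theta$, then $g_r(t)=\min\{-\theta u+t^2-u^2/2,\ \theta^2-r^2\}$. If $r>\theta$, then $g_r(t)=\min\{-\theta u+u^2/2,\ 0\}$.

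The group has a bounded number of \emph{anchors}, which supply curvature, and a \emph{ladder} of light observations whose distances to the threshold decrease geometrically. Oversampling influential points and reducing their weights is the idea of sensitivity sampling \cite{LS}. Here the sample is stratified, because the inequality must hold for every outcome.

\begin{proposition}\label{prop:group}
Let $0<s<2\sigma$. There are positive constants $k_0,C,Y,\kappa$ and a matrix $\bm\Sigma\succ0$ of trace one with the following property. For each integer $J\ge1$ there is a random list of $k_0+J+1$ triples $(w_j,\bm u_j,r_j)$, with $w_j,r_j\ge0$, $\|\bm u_j\|_2=1$ and $\sum_jw_j\le2$, such that:
\begin{enumerate}
\item[(a)] $\E\sum_jw_j\mathbf 1_{\{r_j\in S\}}=\Prob(|y|\in S)$ for all Borel sets $S$.
\item[(b)] For every outcome and all $\bm x$ with $\|\bm x\|_2\le M:=2(\theta+Y+1)/\kappa$,
$$\sum_jw_jg_{r_j}(\bm u_j^\top\bm x)+L\,\bm x^\top\bm\Sigma\bm x\ge-Ce^{-2sJ}.$$
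\item[(c)] For every outcome and every unit vector $\bm e$, the indices with $r_j\le Y$ and $|\bm u_j^\top\bm e|\ge\kappa$ have total weight at least $\theta^{-2}\sum_jw_j\ell(r_j)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $R_s=\frac s2\coth\frac s2$ and $C_s=s/(1-e^{-s})$. The function $u\coth u$ is increasing and $\sigma\coth\sigma=R$, so $1<R_s<R$. Let $\eta\in(0,1/2)$ be small. The constants in $O(\eta)$ below depend only on $s,\tau,L$, and we fix $\eta$ in terms of them in the last step. No parameter depends on $J$.

\paragraph{$\bullet$ Parameters}
Let $\nu$ be the uniform distribution on a spherical cap around $\bm e_1$ (for $n=1$, the point mass at $1$). Take the cap so small that its mean $\bar u\bm e_1$ satisfies $\bar u^2\ge1-\eta$. Define
$$\bm\Sigma=\int\bm u\bm u^\top d\nu\succ0,\qquad\|\bm x\|_\Sigma^2=\bm x^\top\bm\Sigma\bm x\ge(1-\eta)x_1^2,\qquad\Psi(\bm x)=\int\psi(\bm u^\top\bm x)\,d\nu .$$
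By the properties of $\psi$, there are $t_0,\Psi_0>0$ such that
$$\Psi(\bm x)\ge(v-\eta)\|\bm x\|_\Sigma^2\ \text{ if }\|\bm x\|_\Sigma\le t_0,\qquad\Psi(\bm x)\ge\Psi_0\ \text{ if }\|\bm x\|_\Sigma\ge t_0 .$$
Let $\beta=(1-\E\,\ell(y)/\theta^2)/5>0$. Choose $Y$ and $\kappa$ so that $\Prob(|y|>Y)\le\beta$, and $\nu\{\bm u:|\bm u^\top\bm e|\le2\kappa\}\le\beta$ for all unit vectors $\bm e$.

On $(0,\theta)$, the variable $\big||y|-\theta\big|$ has density $p(\delta)=2\phi(\theta-\delta)+2\phi(\theta+\delta)\le2$, and $\theta p(0)=2b$. Choose $\bar\delta\in(0,\theta)$ so small that
\begin{equation}\label{eq:small}
|\theta p-2b|\le\eta\ \text{ on }[0,\bar\delta],\qquad\mu:=2(C_s+1)\bar\delta\le\min\left\{\eta,\ \beta,\ \frac{\Psi_0}{4\theta^2}\right\}.
\end{equation}
Let $\underline\delta=\bar\delta e^{-1/\eta}$, let $\ln D$ be uniform on $[\ln\underline\delta,\ln\bar\delta]$, and put $\chi(\delta)=\Prob(D\ge\delta)$. We split the law of $r=|y|$ into a \emph{near part}, with relative density $\chi(|r-\theta|)$, and the remaining \emph{far part}. The near part has mass at most $\mu$. The far part is supported on $|r-\theta|\ge\underline\delta$.

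\paragraph{$\bullet$ The ladder}
Draw $U$ uniformly from $(0,1]$. For $j\in[J]$, set
$$\delta_j=\bar\delta e^{-s(j-U)},\qquad w_j=s\,\delta_j\,\chi(\delta_j)\,p(\delta_j).$$
Let $w_{J+1}\le2\bar\delta e^{-sJ}$ be the integral of $\chi p$ over $(0,\bar\delta e^{-sJ}]$, and draw $\delta_{J+1}$ from this interval with density proportional to $\chi p$. For $j\le J+1$, let $\bm u_j=\bm e_1$, and let $r_j=\theta\pm\delta_j$ with probabilities proportional to $\phi(\theta\pm\delta_j)$.

Since $d\delta_j=s\delta_j\,dU$, these triples represent the near part exactly in expectation. Their total weight is at most $\mu$.

\paragraph{$\bullet$ The excess of the ladder}
For $t\ge0$, define
$$H(t)=\theta\int_0^{\bar\delta}\chi(\delta)p(\delta)(t-\delta)_+\,d\delta,\qquad X(t)=\theta\sum_{j\le J}w_j(t-\delta_j)_+-H(t).$$
We claim that
\begin{equation}\label{eq:excess}
X(t)\le\left(b(R_s-1)+O(\eta)\right)t^2 .
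\end{equation}
Let $t>0$. Extend $\delta_1,\dots,\delta_J$ to a two-sided geometric sequence with ratio $e^{-s}$, and let $d$ be its largest term not exceeding $t$. Summing the series and maximizing over $d$ gives
$$\sum_{j\le J}s\delta_j(t-\delta_j)_+\le\frac{sdt}{1-e^{-s}}-\frac{sd^2}{1-e^{-2s}}\le\frac{R_st^2}2 .$$

Now $X(t)$ is the average over $D$ of
$$\theta\sum_{j\le J:\ \delta_j\le D}s\delta_jp(\delta_j)(t-\delta_j)_+-\theta\int_0^Dp(\delta)(t-\delta)_+\,d\delta .$$
If $D\ge t$, this is at most $(2b+\eta)R_st^2/2-(2b-\eta)t^2/2$. If $D<t$, it is at most $2\theta C_sDt$, and $\E[D;D<t]\le\eta t$. This proves \eqref{eq:excess}.

\paragraph{$\bullet$ The anchors}
Let $\eta'=\min\{\eta,\Psi_0/(4M^2)\}$. Partition the support of the product of $\nu$ and the far part into finitely many Borel classes, say $k_0$. We require that any two points $(\bm u,r)$, $(\bm u',r')$ of a class have $r,r'$ on the same side of $\theta$ and of $Y$, and satisfy
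\begin{gather*}
\|\bm u-\bm u'\|_2\le\kappa,\qquad|\ell(r)-\ell(r')|\le\beta\theta^2,\\
|g_r(\bm u^\top\bm x)-g_{r'}(\bm u'^\top\bm x)|\le\eta'\|\bm x\|_\Sigma^2\qquad\text{whenever }\|\bm x\|_2\le M.
\end{gather*}
To see that the last requirement can be met, note that $g_r(\bm u^\top\bm x)=(\bm u^\top\bm x)^2\mathbf 1_{\{r<\theta\}}$ for $\|\bm x\|_2\le\underline\delta$. For $\underline\delta\le\|\bm x\|_2\le M$, this function is uniformly Lipschitz in $(\bm u,r)$ and vanishes if $r\ge\theta+M$. Since $\bm\Sigma\succ0$, a sufficiently fine finite partition works.

Draw one point from each class according to the product measure, and give it the mass of the class as its weight. Together with the ladder, this gives (a) and $\sum_jw_j\le1+\mu\le2$.

For (c), the anchors have total weight at least $1-\beta$. Those with $r_j>Y$ weigh at most $\beta$, and so do those with $|\bm u_j^\top\bm e|<\kappa$. The others weigh at least $1-3\beta$, whereas $\sum_jw_j\ell(r_j)\le\E\,\ell(y)+2\beta\theta^2=(1-3\beta)\theta^2$.

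\paragraph{$\bullet$ Proof of (b)}
Let $\|\bm x\|_2\le M$. Up to an error $\eta'\|\bm x\|_\Sigma^2$, the anchors contribute $\Psi(\bm x)$ minus the integral of $g_r(\bm u^\top\bm x)$ against $\nu$ and the near part. If $\|\bm x\|_\Sigma\ge t_0$, the left side of (b) is therefore at least $\Psi_0-\Psi_0/4-2\mu\theta^2\ge0$.

Suppose that $\|\bm x\|_\Sigma\le t_0$, and let $t=|x_1|$. By the upper bound in \eqref{eq:kink}, the anchors contribute at least
$$(v-3\eta)\|\bm x\|_\Sigma^2+\int H(|\bm u^\top\bm x|)\,d\nu .$$
The function $H(|\cdot|)$ is convex and $H'(t)\le2\theta t$, so the integral is at least $H(\bar ut)\ge H(t)-\theta\eta t^2$. By the lower bound in \eqref{eq:kink}, the ladder contributes at least $-H(t)-X(t)-2\theta\bar\delta e^{-sJ}t$.

We add these bounds, and use \eqref{eq:excess} and $v+L=b(R-1)$. The left side of (b) is at least
$$\left(b(R-R_s)-O(\eta)\right)\|\bm x\|_\Sigma^2-4\theta\bar\delta e^{-sJ}\|\bm x\|_\Sigma .$$
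Fix $\eta$ so that the first coefficient is positive. Minimizing over $\|\bm x\|_\Sigma$ gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Let $J=\lfloor k/2\rfloor-k_0-1$. Since $\gap_k\le1$, we may assume that $J\ge1$. We turn the list of Proposition~\ref{prop:group} into a random piece, find an affine minorant of the piece, and average.

\paragraph{$\bullet$ A random piece}
Let $W_m$ be the $1$-Wasserstein distance between $\mathcal N(\bm0,\bm I_{n+1})$ and the empirical distribution of the data. Then $W_m\to0$ almost surely, by the law of large numbers and \cite[Theorem 6.9]{Vi}. Fix the data. An optimal coupling gives a randomized map from $\R^{n+1}$ to the observations. It sends a standard Gaussian point to a uniformly distributed observation, with expected displacement $W_m$.

Independently of the list, draw a uniform orthogonal matrix $\bm O$ and an independent radius $\rho$ distributed as the norm of a standard Gaussian vector in $\R^n$. For each $j$, form the two points $(\rho\bm O\bm u_j,\pm r_j)$ with weight $w_j/2$ each. By (a), the expectation of this weighted set of at most $k$ points is the measure $\mathcal N(\bm0,\bm I_{n+1})$.

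Apply the randomized map to each point. Let $\omega_i$ be the total weight sent to observation $i$, and let $\Delta$ be the weighted sum of the displacements. With $\bm Q=L\rho^2\bm O\bm\Sigma\bm O^\top$ and $A=\sum_jw_j\ell(r_j)\le2\theta^2$, we have
$$\E\bm\omega=\tfrac1m\bm1,\qquad\E\bm Q=L\bm I,\qquad\E\Delta=W_m,\qquad\E A=v+\tau\theta^2 .$$

\paragraph{$\bullet$ An affine minorant}
Let $\Phi(\bm x)=\bm x^\top\bm Q\bm x+\sum_i\omega_i\ell(y_i-\bm a_i^\top\bm x)$ and $\bm x'=\rho\bm O^\top\bm x$. If $\|\bm x'\|_2\le M$, then (b) and the $2\theta$-Lipschitz continuity of $\ell$ give
$$\Phi(\bm x)\ge A-Ce^{-2sJ}-2\theta(1+M/\rho)\Delta .$$

If $\|\bm x'\|_2>M$, apply (c) with $\bm e=\bm x'/\|\bm x'\|_2$. Consider a point counted in (c) that is displaced by at most $\min\{1,\kappa\rho/2\}$. Its image has absolute residual at least $\kappa\|\bm x'\|_2/2-Y-1\ge\theta$. The points displaced by more have total weight at most $(1+2/(\kappa\rho))\Delta$. Hence
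$$\Phi(\bm x)\ge A-\theta^2\left(1+2/(\kappa\rho)\right)\Delta .$$

Since also $\Phi\ge0$, there is a constant $C'$ such that, for all $\bm x$,
$$\Phi(\bm x)\ge\Gamma:=A-Ce^{-2sJ}-\min\{2\theta^2,\ C'(1+1/\rho)\Delta\}.$$
For any $\rho_0>0$, the minimum has expectation at most $2\theta^2\Prob(\rho<\rho_0)+C'(1+1/\rho_0)W_m$. Therefore $\E\Gamma\ge v+\tau\theta^2-Ce^{-2sJ}-o(1)$. By \eqref{eq:cap}, the piece defined by $(\bm Q,\bm\omega)$ has the affine minorant $\Gamma-\theta^2\bm\omega^\top\bm z$.

\paragraph{$\bullet$ Averaging}
The mean of an integrable random vector in finite dimension is a finite convex combination of its values. Apply this to $(\bm Q,\bm\omega,\Gamma)$, and multiply the terms of the combination by $m$. We obtain a decomposition of order $k$ with
$$\sum_j\bar f_j(\bm x,\bm z)\ge m\,\E\Gamma-\theta^2\bm1^\top\bm z\ge\left(v-Ce^{-2sJ}-o(1)\right)m$$
on $\R^n\times\conv(Z)$. Since $2J\ge k-2k_0-3$, Proposition~\ref{prop:value} completes the proof, after enlarging $C$.
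\end{proof}

\section{Application to MIO methods}\label{sec:appl}

\subsection{Branch-and-bound}

A \emph{certificate of order $k$ and tolerance $\eta$} is a cover of $Z$ by nonempty subsets, called leaves. Each leaf $N$ has its own decomposition of order $k$, relative to fixings that hold throughout $N$, such that
$$\sum_j\bar f_j(\bm x,\bm z)\ge(1-\eta)\zeta^*\qquad\text{for all }\bm x\in\R^n,\ \bm z\in\conv(N).$$
A completed branch-and-bound tree based on these relaxations gives such a certificate. It may use arbitrary disjunctions on $\bm z$, arbitrary cuts in $\bm z$ that are valid at the node, and a new decomposition at each node.

As is usual in tree size lower bounds (see \cite{DDM} for general disjunctions), we show that each leaf covers only a small part of $Z$.

\begin{theorem}\label{thm:tree}
In the model of \S\ref{sec:convex}, there are $c,c'>0$, depending only on $\tau$ and $L$, such that the following holds w.h.p.\ if $1\le k\le(\ln m)/(5\sigma)$. Every certificate of order $k$ and tolerance $ce^{-2\sigma k}$ has at least
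$$\tfrac34\exp\left(c'me^{-4\sigma k}\right)$$
leaves. This is $e^{\Omega(m)}$ for fixed $k$, and $e^{\Omega(m^{1/5})}$ in the whole range.
\end{theorem}
\begin{proof}
Take $\bm z^0$ from Proposition~\ref{prop:point}, let $c=c_0/(4v)$, and assume $\zeta^*\le2vm$. Let $\bm\xi$ have independent Bernoulli coordinates with mean $\bm z^0$. By Chebyshev's inequality, $\Prob(\bm\xi\in Z)\ge3/4$.

Consider a leaf $N$ with $\pi=\Prob(\bm\xi\in N)>0$, and let $\bm z=\E[\bm\xi\mid\bm\xi\in N]$. This point lies in $\conv(N)$ and satisfies the fixings of $N$. Proposition~\ref{prop:point} therefore gives
$$\|\bm z-\bm z^0\|_2\ge c_0e^{-2\sigma k}\sqrt m/(2K).$$
With $\bm u=4(\bm z-\bm z^0)$, Jensen's inequality and Hoeffding's lemma give
$$\pi\,e^{\bm u^\top(\bm z-\bm z^0)}\le\E\,e^{\bm u^\top(\bm\xi-\bm z^0)}\le e^{\|\bm u\|_2^2/8}.$$
Thus $\pi\le\exp(-2\|\bm z-\bm z^0\|_2^2)$, and the claim holds with $c'=c_0^2/(2K^2)$.
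\end{proof}

The polynomial trees of \cite{MGM,XFGK} lie outside this class, since they use optimality conditions that restrict $\bm x$.

\begin{remark}
Both lower bounds persist in the presence of gross outliers, if the budget exceeds their number by $\lfloor\tau m\rfloor$. Append at most $h-n$ observations with arbitrary rows, and keep $h$ and $\lambda$. Every feasible solution retains $n$ of the original rows, and these are almost surely linearly independent. Hence $\zeta^*$ is unchanged once the appended responses are large enough in absolute value. The proofs then apply with $z_i=1$ for the appended observations.

In the synthetic experiments of \cite{GN}, most of which \texttt{conic+} solves at the root, the budget equals the number of planted outliers. The trimming threshold then lies in a gap between the residuals, and our lower bounds do not apply.
\end{remark}

\subsection{Relaxations with products of indicators}

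The lower bound does not extend to all convex relaxations of polynomial size. Consider the standard semidefinite relaxation with McCormick inequalities \cite{A}, applied to the quadratic underestimator
$$\lambda\|\bm x\|_2^2+\sum_i(y_i^2-2y_i\bm a_i^\top\bm x)(1-z_i)$$
of the objective. It replaces the products of entries of $(1,\bm x,\bm z)$ by a positive semidefinite matrix. It imposes $z_i^2=z_i$, the McCormick inequalities for each $z_iz_j$, and $\bm1^\top\bm z\le m-h$.

\begin{proposition}
In the model of \S\ref{sec:convex} with $L\ge4n$, this relaxation has relative gap $o_P(1)$.
\end{proposition}
\begin{proof}
If $|y_i|\le\theta$, let $\xi_i=z_i$ and $\bm p_i=-y_i\bm a_i$. Otherwise let $\xi_i=1-z_i$ and $\bm p_i=y_i\bm a_i$. Let $\mu_i=|y_i^2-\theta^2|$ and $\bm p_0=\sum_{|y_i|\le\theta}y_i\bm a_i$, so that $\|\bm p_0\|_2^2=O_P(m)$. After adding $\theta^2(\bm1^\top\bm z-\tau m)\le0$, the objective becomes
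\begin{align*}
&\sum_i\ell(y_i)-\tau\theta^2m+\sum_i\mu_i\xi_i+\lambda\|\bm x\|_2^2-2\bm x^\top\Big(\bm p_0+\sum_i\xi_i\bm p_i\Big)\\
&\qquad\ge vm-o_P(m)+\sum_i\mu_i\xi_i-\frac2\lambda\Big\|\sum_i\xi_i\bm p_i\Big\|_2^2 .
\end{align*}
This inequality comes from completing squares, so it also holds in the relaxation.

Let $d_i=\mu_i/\|\bm p_i\|_2\ge\big||y_i|-\theta\big|/\|\bm a_i\|_2$. Since $|y|\phi(y)\le1/4$, we have $\E[\|\bm p_i\|_2;\,d_i\le d]\le nd$ for all $d\ge0$. By the Glivenko--Cantelli theorem (with integrable weights), $\sum_{j:d_j\le d}\|\bm p_j\|_2\le m(nd+o_P(1))$ uniformly in $d$. The McCormick inequalities give $0\le\xi_i\xi_j\le\min\{\xi_i,\xi_j\}$, and hence
$$\Big\|\sum_i\xi_i\bm p_i\Big\|_2^2\le2\sum_i\xi_i\|\bm p_i\|_2\sum_{j:\,d_j\le d_i}\|\bm p_j\|_2\le2nm\sum_i\mu_i\xi_i+o_P(m^2).$$
As $\lambda\ge4nm$, the value of the relaxation is at least $vm-o_P(m)$. Now apply Proposition~\ref{prop:value}.
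\end{proof}

\section{Conclusions}\label{sec:concl}

We determined the exponential rate at which joint convexification of $k$ observations closes the gap for least trimmed squares on Gaussian data in fixed dimension. The rate is attained by overlapping groups with very unequal weights, and it is positive without regularization. For fixed $k$ a constant gap remains, and branching on the indicators cannot remove it with subexponentially many nodes. We leave open the rate when $n$ grows with $m$ or the ridge term is not centered at the true coefficients, and the efficient construction of good groups from data.

\end{document}
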